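\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\br}{\mathbf{r}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pol}{\mathrm{Pol}}
\newcommand{\Vb}{V^{\mathrm{bl}}_\ell}
\newcommand{\Vi}{V^{\mathrm{in}}_\ell}
\newcommand{\uS}{\underline{S}}

\begin{document}

\begin{center}
{\Large When Do the Predictions Suffice?\\[2mm] Minimax Rates of Consensual Aggregation for Regression}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
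\end{center}

\begin{abstract}
A consensual aggregate sees $M$ regression estimators only through their predictions, and learns the conditional expectation of the response given these predictions. The usual rates assume that this function is Lipschitz, which can fail for a single quadratic estimator. We determine the minimax risk, up to logarithmic factors, without assuming any regularity of it. We suppose instead that the input lies in $[0,1]^d$ with $d\ge M$, that the response is bounded, that the regression function and the input density are $\beta$-Hölder, and that the density is bounded below. The basic estimators are arbitrary piecewise polynomials of degree $D$ on an arrangement of $s$ hyperplanes, and their size $S=sD$ may grow with the sample size $\ell$. With $\rho=(S^{d-M}/\ell)^{2\beta/(2\beta+M)}$, the minimax risk from the predictions alone is $\min\{1,\rho+S^d/\ell\}$. If the inputs and the estimators are disclosed, it is $\min\{\rho,\ell^{-2\beta/(2\beta+d)}\}$. Hence, in the worst case and up to logarithms, the predictions suffice exactly when $S\lesssim\ell^{1/(2\beta+d)}$. The main tool is algebraic: given any polynomial map of degree $D$ from the cube to $\R^M$, the conditional expectations under the uniform law of all polynomials of degree $n$ span a space of dimension $O(D^{d-M}n^M)$.
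\end{abstract}

\noindent\emph{Keywords:} Consensual aggregation, minimax rate, conditional expectation, regression.

\medskip
\noindent\emph{2020 Mathematics Subject Classification:} 62G08, 62C20, 14P10

\section{Introduction}

The optimal price of aggregation is well understood when the goal is to match the best of $M$ estimators, or their best convex or linear combination; see \cite{Nem00} and \cite{Tsy03}. Consensual aggregation has a larger goal. It was introduced for classification by \cite{Moj99} and adapted to regression, under the name COBRA, by \cite{cobra}. It regresses the response $Y$ on the vector of predictions $\br(X)=(r_1(X),\dots,r_M(X))$, and so aims at the best of all combinations,
\[
\gamma(z)=\E[Y\mid \br(X)=z].
\]
\cite{cobra} reach this target at the rate $\ell^{-2/(M+2)}$ from $\ell$ observations, and \cite{Has23} extends the method and the rate to kernels with exponential tails. The approach has two attractions. It needs only the predictions, and its exponent involves $M$ in place of the input dimension $d$. A variant due to \cite{mixcobra} gives up the first of these and also uses the inputs.

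These rates assume that $\gamma$ is Lipschitz, with a constant that stays bounded as the basic estimators are trained on more data. Smoothness of the data distribution and of the estimators does not imply this. Let $X$ be uniform on $[0,1]^d$ and write $g^*(x)=\E[Y\mid X=x]$. If $g^*(x)=x_1$ and $r_1(x)=(x_1-1/3)^2$, then $\gamma$ jumps from $1/3$ to $2/3$ at $z=1/9$. If $g^*(x)=x_2$ and $\br(x)=(x_1,x_1+\varepsilon x_2)$, then the Lipschitz constant of $\gamma$ is $\sqrt2/\varepsilon$, which explodes as the two estimators come to agree. The assumption thus hides the whole effect of the basic estimators. It leaves open how hard it really is to learn $\gamma$, and what is lost by looking only at the predictions.

In this paper we answer both questions, up to logarithmic factors, for bounded responses, $\beta$-Hölder regression functions, $\beta$-Hölder input densities bounded below on the cube, and $M\le d$ piecewise polynomial estimators. These include linear and polynomial regression, splines, trees, forests and shallow ReLU networks. The answer depends on one size parameter $S$. For fixed $S$, the $M$-dimensional rate is attainable from the predictions alone, uniformly over all coefficients of the estimators. As $S$ grows, the effective sample size falls to $\ell/S^{d-M}$, and full knowledge of the estimators and of the inputs does not help. This lasts until $S=\ell^{1/(2\beta+d)}$, which is the size of a rate-optimal spline or polynomial estimator. Past this size the two problems separate by a power of $S/\ell^{1/(2\beta+d)}$.

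The closest statistical results treat a fixed regular map and observed inputs. They include the partial means of \cite{New94}, regression on generated covariates in \cite{MRS12}, and the minimax rates of \cite{CG25} for integrals over a level set on which the differential has full rank. In calibration, one way to obtain regularity is to perturb the predictions, which changes the target \citep{Cio26}. Regularity of the law of a polynomial map is studied by \cite{KZ26} under a nondegeneracy condition. Here the map is unknown, may be degenerate or discontinuous, and grows with the sample.

Our proofs do not establish any smoothness of $\gamma$. They show that conditional expectation has low rank on polynomials. The relations behind this fact are those of the Brieskorn and Petrov modules in the theory of Abelian integrals \citep{Bri70,Gre75,Gav98}. What we add is a count for the cube that holds for every polynomial map, however singular. To handle an unknown map, we adapt the talweg argument of \cite{DK21}, the Monte Carlo approximation of semialgebraic volumes of \cite{Koi95}, and the counting of sign conditions used by \cite{GJ95}.

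Section~\ref{sec:theory} sets out the problem and states the main theorem. Section~\ref{sec:method} constructs the aggregate that uses only the predictions. Section~\ref{sec:examples} gives examples and Section~\ref{sec:conclusion} concludes. All proofs are in Section~\ref{sec:proofs}.

\section{The blind and the informed combining regression}
\label{sec:theory}

\subsection{Notation}

Fix integers $1\le M\le d$ and reals $\beta>0$, $L\ge1$. The letters $c$ and $C$ denote positive constants that depend only on $(d,M,\beta,L)$ and may change from line to line. Let $\I=[0,1]^d$. The Hölder norm $\|f\|_\beta$ is the largest of the sup norms of the partial derivatives of order at most $\lceil\beta\rceil-1$ and of the $(\beta-\lceil\beta\rceil+1)$-Hölder constants of those of top order. In particular, $\beta=1$ is the Lipschitz case.

The basic estimators $\br=(r_1,\dots,r_M)$ are built on a first sample $\mathcal D_k$. As is customary in aggregation theory, we condition on $\mathcal D_k$ and treat $\br$ as a fixed map. The aggregate is built on an independent sample $\mathcal D_\ell$ of $\ell\ge3$ i.i.d.\ copies $(X_i,Y_i)$ of $(X,Y)$. We write $Z=\br(X)$ and $Z_i=\br(X_i)$, and we use the following objects.

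\begin{itemize}
\item $\mathcal P$ is the set of laws of $(X,Y)$ such that $|Y|\le1$, $X$ has a density $p\ge1/L$ on $\I$, and $\|p\|_\beta\le L$, $\|g^*\|_\beta\le L$.
\item For integers $s,D\ge1$, $\mathcal R(s,D)$ is the set of Borel maps $\br:\I\to\R^M$ that are polynomial of degree at most $D$ on each open cell of some arrangement of at most $s$ hyperplanes. Neither continuity nor a bound on the coefficients is required. The \emph{size} is $S=sD$.
\item $U$ is uniform on $\I$, $\pi$ is the law of $\br(U)$, and $\Pi f(z)=\E[f(U)\mid\br(U)=z]$.
\item $\Pol_n$ is the space of polynomials on $\R^d$ of total degree at most $n$.
\item $\mathcal V_{s,n}$ is the space of functions that are polynomial of degree at most $n$ in each variable on each of the $s^d$ grid cubes of side $1/s$.
\end{itemize}

No relation between $\br$ and $g^*$ is assumed. In particular, $g^*$ need not be a function of $\br$. For any aggregate $\hat g:\R^M\to\R$, orthogonality gives the decomposition used by \cite{cobra} and \cite{Has23}:
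\begin{equation}\label{eq:decomp}
\E|\hat g(Z)-g^*(X)|^2=\inf_f\E|f(Z)-g^*(X)|^2+\E|\hat g(Z)-\gamma(Z)|^2 .
\end{equation}
The first term on the right is at most the risk of the best basic estimator. We study the second.

An aggregate is \emph{blind} if it is computed from $(Z_i,Y_i)_{i\le\ell}$ alone. It is \emph{informed} if it may use $(X_i,Y_i)_{i\le\ell}$ and the map $\br$ itself. Both may depend on $(d,\beta,L,s,D)$. The two minimax risks are
\begin{align*}
\Vb(s,D)&=\inf_{\hat g\text{ blind}}\ \sup_{\br\in\mathcal R(s,D)}\ \sup_{\mathcal P}\ \E|\hat g(Z)-\gamma(Z)|^2,\\
\Vi(s,D)&=\sup_{\br\in\mathcal R(s,D)}\ \inf_{\hat g\text{ informed}}\ \sup_{\mathcal P}\ \E|\hat g(Z)-\gamma(Z)|^2 .
\end{align*}
Clearly $\Vi\le\Vb$. COBRA and its kernel versions are blind.

\subsection{Theoretical performance}

Let $\Gamma(a,b)$ be the projection of $a/\max(b,1/L)$ onto $[-1,1]$. This function is $L$-Lipschitz in each argument. The law of $Z$ has density $\Pi p\in[1/L,L]$ with respect to $\pi$, and
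\begin{equation}\label{eq:ratio}
\gamma=\frac{\Pi(g^*p)}{\Pi p}=\Gamma\big(\Pi(g^*p),\Pi p\big).
\end{equation}
We therefore need to understand how $\Pi$ acts on smooth functions. The space $\Pol_n$ has dimension of order $n^d$. The first proposition shows that, for $M<d$ and large $n$, $\Pi$ annihilates most of it.

\begin{prop}\label{prop:rank}
For every polynomial map $\br:\R^d\to\R^M$ of degree at most $D$ and every $n\ge0$,
\[
\dim\Pi(\Pol_n)\le\binom dM(D+1)^{d-M}(n+1)^M .
\]
\end{prop}

The next proposition carries this over to piecewise polynomial maps. Although $\Pi f$ may have jumps and cusps, it can be approximated by linear spaces at the same rate as a $\beta$-Hölder function of $M$ variables.

\begin{prop}\label{prop:approx}
There is an integer $C_0=C_0(d)$ such that, for all $\br\in\mathcal R(s,D)$ and $n\ge\lceil\beta\rceil$,
\[
\dim\Pi(\mathcal V_{s,n})\le K:=C_0\,s^dD^{d-M}n^M .
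\]
Moreover, for every $f$ there is $\tilde f\in\mathcal V_{s,n}$ with
$\|\Pi f-\Pi\tilde f\|_{L^\infty(\pi)}\le\|f-\tilde f\|_\infty\le C\|f\|_\beta(sn)^{-\beta}$.
\end{prop}

An informed aggregate can compute the space $\Pi(\mathcal V_{s,n})$. A blind one must search for it, and the search has a cost. To state the main result, put
\[
\rho_\ell(S)=\Big(\frac{S^{d-M}}{\ell}\Big)^{\frac{2\beta}{2\beta+M}},\qquad
\uS=\max\Big\{s,\frac{S}{\log^2\ell}\Big\}.
\]

\begin{theorem}\label{thm:main}
Let $1\le M\le d$, $\beta>0$ and $L\ge1$. For all $s,D\ge1$ and $\ell\ge3$,
\begin{align}
c\min\Big\{1,\ \rho_\ell(\uS)+\frac{\uS^d}{\ell}\Big\}&\le \Vb(s,D)\le C\min\Big\{1,\ \rho_\ell(S)+\frac{S^d}{\ell}\Big\}\log\ell,\label{eq:blind}\\
c\min\Big\{\rho_\ell(\uS),\ \ell^{-\frac{2\beta}{2\beta+d}}\Big\}&\le \Vi(s,D)\le C\min\Big\{\rho_\ell(S),\ \ell^{-\frac{2\beta}{2\beta+d}}\Big\}.\label{eq:informed}
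\end{align}
The lower bounds hold even if $X$ is known to be uniform on $\I$.
\end{theorem}

When $D$ is bounded, $\uS$ and $S$ have the same order. Then \eqref{eq:informed} is sharp up to constants, and \eqref{eq:blind} up to one factor $\log\ell$.

Set $S^*=\ell^{1/(2\beta+d)}$. Direct computation gives
\begin{equation}\label{eq:threshold}
\frac{\rho_\ell(S)}{S^d/\ell}=\Big(\frac{S^*}{S}\Big)^{\frac{M(2\beta+d)}{2\beta+M}},\qquad \rho_\ell(S^*)=\ell^{-\frac{2\beta}{2\beta+d}} .
\end{equation}
So for $S\le S^*$ both risks equal $\rho_\ell(S)$ up to logarithms. For $S\ge S^*$,
\[
\Vb/\Vi\ \ge\ c\min\big\{(\uS/S^*)^d,\ \ell^{2\beta/(2\beta+d)}\big\}.
\]

\begin{remark}
The rates of \cite{cobra} and \cite{Has23} place no condition on the law of $X$, so their assumptions and ours are not nested. Once the condition on $\gamma$ is removed, some condition on this law is needed. Indeed, let $M=1$, $r_1(x)=x_1$, $g^*(x)=x_2$ and $X_2=f(X_1)$. Then $\gamma=f$, which can be any Borel function with values in $[0,1]$.
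\end{remark}

\section{Blind aggregation using random slices}
\label{sec:method}

The blind aggregate is a least squares fit over all candidate maps $\br$. The difficulty is that $\Pi f$ is a ratio of integrals over fibres, and is not continuous in the coefficients of $\br$. A grid of coefficients is therefore of no use. We replace each fibre integral by a finite sum that depends semialgebraically on the coefficients.

Let $T=(6ds)^d$. A parameter $\theta$ lists, for each $t\le T$, a polynomial map $\br_t:\R^d\to\R^M$ of degree at most $D$ and $d+1$ affine functions. Thus $\theta\in\R^W$ with $W\le CS^d$. Let $\Delta_t$ be the set of points of $(0,1)^d$ where these affine functions are all positive. We say that $\theta$ \emph{represents} $\br$ if the sets $\Delta_t$ are disjoint and cover $\I$ up to a null set, and $\br=\br_t$ on $\Delta_t$. The proof of Proposition~\ref{prop:approx} shows that every $\br\in\mathcal R(s,D)$ is represented by some $\theta$.

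For $I\subset\{1,\dots,d\}$ with $|I|\le M$, let $J_{t,I}(u)^2$ be the sum of the squared $|I|\times|I|$ minors of $\partial\br_t/\partial u_I$, with $J_{t,I}\ge0$ and $J_{t,\emptyset}=1$. Let $\nu_t$ be the largest rank of the differential of $\br_t$ on $\R^d$, and put
\[
J_t(u)=\max_{|I|=\nu_t}J_{t,I}(u),\qquad \nu(z)=\min\{\nu_t: z\in\br_t(\Delta_t)\}.
\]
Let $I_t(u)$ be the first maximizing set in a fixed order. For $\xi\in\I$, we cut the fibre of $z$ by coordinate slices through $\xi$:
\[
F_\theta(\xi,z)=\big\{(t,u):\ \nu_t=\nu(z),\ u\in\Delta_t,\ \br_t(u)=z,\ J_t(u)>0,\ u_i=\xi_i\text{ for }i\notin I_t(u)\big\}.
\]
Given independent uniform points $\xi^1,\dots,\xi^N$ of $\I$, define, with $0/0=0$,
\begin{equation}\label{eq:slices}
q_f(\xi,z)=\sum_{(t,u)\in F_\theta(\xi,z)}\frac{f(u)}{J_t(u)},\qquad
\widehat\Pi_\theta f(z)=\frac{\sum_{j\le N}q_f(\xi^j,z)}{\sum_{j\le N}q_1(\xi^j,z)} .
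\end{equation}

\begin{prop}\label{prop:mc}
For all $\theta,\xi,z$, the set $F_\theta(\xi,z)$ has at most $CTD^M$ elements. If $\theta$ represents $\br$ and $f$ is Borel with $|f|\le1$, then
\[
\E\int|\widehat\Pi_\theta f-\Pi f|^2\,d\pi\le CTD^C/N .
\]
\end{prop}

Let $\mathcal B$ be the basis of $\mathcal V_{s,n}$ formed by the tensor Chebyshev polynomials of each half-open grid cube, extended by zero. Its elements are bounded by $1$. For $\Lambda\ge1$, let $\mathcal F$ be the class of functions
\begin{equation}\label{eq:class}
z\longmapsto\Gamma\Big(\sum_{b\in\mathcal B}\alpha_b\widehat\Pi_\theta b(z),\ \sum_{b\in\mathcal B}\alpha'_b\widehat\Pi_\theta b(z)\Big),
\end{equation}
where $\theta\in\R^W$ and the vectors $\alpha,\alpha'\in[-\Lambda,\Lambda]^{\mathcal B}$ have at most $K$ nonzero entries each.

\begin{prop}\label{prop:cover}
Suppose that $S^d\le\ell$ and $n,N,\Lambda\le\ell^A$ for some $A\ge1$. For all $\xi^1,\dots,\xi^N$ and $z_1,\dots,z_\ell$, the class $\mathcal F$ is covered by at most $\exp\{C_A(S^d+K)\log\ell\}$ balls of radius $1/(40\ell)$ for the distance $\max_i|f(z_i)-f'(z_i)|$. Here $C_A$ depends only on $A$ and $(d,M,\beta,L)$.
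\end{prop}

\begin{algorithm}[Blind aggregate]\label{alg}
If $S^d>\ell$, return $\hat g=0$. Otherwise:
\begin{enumerate}
\item Set $H=(\ell/S^{d-M})^{1/(2\beta+M)}$ and $n=\lceil\beta\rceil+\lfloor H/s\rfloor$. Take for $\Lambda$, and then for $N$, sufficiently large fixed powers of $\ell$.
\item Draw $\xi^1,\dots,\xi^N$ independently of the data and form the class $\mathcal F$.
\item Return $\hat g\in\mathcal F$ minimizing $\ell^{-1}\sum_i(f(Z_i)-Y_i)^2$ to within $1/\ell$.
\end{enumerate}
\end{algorithm}

The function \eqref{eq:class} is semialgebraic in all its arguments, so the choice in the last step can be made semialgebraic, hence measurable. By Jensen's inequality, averaging $\hat g$ over the points $\xi^j$ removes the randomization without increasing the risk. The procedure settles the statistical question, and we do not claim that it is computationally efficient.

\section{Examples}
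\label{sec:examples}

Ridge and lasso estimators belong to $\mathcal R(1,1)$, and polynomial estimators of degree $D$ belong to $\mathcal R(1,D)$. Trees and forests with $s$ distinct splitting hyperplanes in total belong to $\mathcal R(s,1)$. So do ReLU networks with one hidden layer and $s$ neurons in total. Tensor product splines with $s$ knots in total and total degree $D$ belong to $\mathcal R(s,D)$. When different estimators are combined, their values of $s$ add up and $D$ is the largest degree.

Take $\beta=1$ and fix $s$ and $D$. By \eqref{eq:decomp} and Theorem~\ref{thm:main}, for every law in $\mathcal P$ and every $\br\in\mathcal R(s,D)$, Algorithm~\ref{alg} satisfies
\[
\E|\hat g(\br(X))-g^*(X)|^2\le\inf_f\E|f(\br(X))-g^*(X)|^2+C_{s,D}\,\ell^{-\frac2{M+2}}\log\ell .
\]
Up to the logarithm, this is the remainder in Theorem~1 of \cite{Has23}. It now covers both examples of the introduction, uniformly in $\varepsilon$.

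Table~\ref{tab} describes estimators whose size grows. The first breakpoint is $S^*$. This is the order of the degree, or of the number of knots per axis, with which a polynomial or spline estimator trained on $k\asymp\ell$ points attains the optimal rate of \cite{Sto82}. For the class of estimators of this size, the predictions still suffice, but the rate has become $d$-dimensional. The lower bounds concern the worst element of $\mathcal R(s,D)$, and a particular training algorithm may behave better.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|}
\hline
Size $S=\ell^\tau$ & Blind & Informed\\
\hline
$0\le\tau\le\frac1{2\beta+d}$ & $\frac{2\beta}{2\beta+M}\,(1-(d-M)\tau)$ & $\frac{2\beta}{2\beta+M}\,(1-(d-M)\tau)$\\
\hline
$\frac1{2\beta+d}\le\tau\le\frac1d$ & $1-d\tau$ & $\frac{2\beta}{2\beta+d}$\\
\hline
$\tau\ge\frac1d$ & $0$ & $\frac{2\beta}{2\beta+d}$\\
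\hline
\end{tabular}
\caption{The exponent $e$ for which the minimax risk is $\ell^{-e}$ up to logarithms.}
\label{tab}
\end{table}

\begin{remark}
The upper bounds do not depend on how $\br$ was obtained. They remain valid when $\mathcal D_k$ comes from another distribution, as in the domain adaptation experiment of \cite{Has23}. Only the common law of $\mathcal D_\ell$ and of the test point must belong to $\mathcal P$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

For smooth distributions on the cube and piecewise polynomial estimators, the worst-case cost of consensual aggregation is governed by the size of the estimators. No regularity of the optimal combination is needed. Up to logarithms, nothing is lost by using only the predictions until the size reaches $\ell^{1/(2\beta+d)}$. Beyond that point a blind aggregate pays for every parameter of the estimators. It remains open whether the blind rate can be attained in polynomial time, and which logarithmic factors are necessary.

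\section{Proofs}
\label{sec:proofs}

We begin with four lemmas. The first is a form of cylindrical decomposition in which the number of parameters is allowed to be large.

\begin{lemma}\label{lem:cad}
Let $R\ge2$, and let $\mathcal Q$ be a set of at most $R$ polynomials of degree at most $R$ in $(\theta,u,v)\in\R^W\times\R^d\times\R^d$. There is a partition of $\R^W$ into at most $R^{CW}$ sets with the following property. Let $\Phi(\theta,u)$ be any Boolean combination of formulas $\exists v\,\Psi$, where each $\Psi$ is a Boolean combination of sign conditions on $\mathcal Q$. Then the number of $u$ satisfying $\Phi(\theta,u)$, finite or infinite, is constant on each set of the partition.
\end{lemma}

\begin{proof}
We use the projection operator of cylindrical decomposition \citep[Section 5.1]{BPR06}. It eliminates one variable by taking coefficients and subresultant coefficients. It produces at most $R^C$ polynomials of degree at most $R^C$, whatever the number of remaining variables. Over a connected semialgebraic set on which the new polynomials have constant signs, the cylinder splits into continuous graphs and the bands between them, and the old polynomials have constant signs on each piece.

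Apply the operator $2d$ times, eliminating $v$ and then $u$. We obtain at most $R^C$ polynomials in $\theta$, of degree at most $R^C$. Their sign conditions have at most $R^{CW}$ connected components in total \citep[Chapter 7]{BPR06}. Over such a component, $\{(\theta,u):\Phi\}$ is a union of disjoint cells. Each cell projects onto the whole component, and its fibres are either all single points or all infinite.
\end{proof}

The second lemma bounds the weights in \eqref{eq:slices}. We write $\mathcal H^\nu$ for the $\nu$-dimensional Hausdorff measure.

\begin{lemma}\label{lem:talweg}
Let $\Theta_t(z)=\sup\{1/J_t(u):u\in\I,\ \br_t(u)=z,\ J_t(u)>0\}$, with $\sup\emptyset=0$. Then $\int\Theta_t\,d\mathcal H^{\nu_t}\le CD^C$.
\end{lemma}

\begin{proof}
We drop the index $t$. If $\nu=0$, the integral equals $1$. Otherwise fix $\eta>0$ and consider the compact set $E=\{u\in\I:J(u)\ge\eta\}$. In each nonempty fibre $E\cap\br^{-1}(z)$, let $u(z)$ be the point for which $(J(u),u_1,\dots,u_d)$ is lexicographically least. Let $\Sigma$ be the set of these points.

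The set $\Sigma$ is defined by a formula in $2d$ variables that involves at most $C$ polynomials of degree at most $CD$. By quantifier elimination \citep[Chapter 14]{BPR06}, it has a description without quantifiers by at most $CD^C$ polynomials of degree at most $CD^C$. The map $\br$ is injective on $\Sigma$ and its image has dimension at most $\nu$, so $\dim\Sigma\le\nu$. Almost every affine subspace of dimension $d-\nu$ therefore meets $\Sigma$ in at most $CD^C$ points. The Cauchy--Crofton formula gives $\mathcal H^\nu(\Sigma)\le CD^C$ \citep[Chapter 5]{YC04}.

The $\nu$-dimensional Jacobian of $\br$ along $\Sigma$ is at most $(\sum_{|I|=\nu}J_I^2)^{1/2}\le2^{d/2}J$. By the area formula,
\[
\int_{\br(E)}\frac{d\mathcal H^\nu(z)}{J(u(z))}\le2^{d/2}\,\mathcal H^\nu(\Sigma)\le CD^C .
\]
The bound does not depend on $\eta$. Let $\eta\downarrow0$ and use monotone convergence.
\end{proof}

The third lemma is a version of Assouad's lemma.

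\begin{lemma}\label{lem:assouad}
Let $P_\omega$, $\omega\in\{0,1\}^{\mathcal J}$ with $\mathcal J$ finite, be laws of one observation. Suppose that $\mathrm{KL}(P_\omega,P_{\omega'})\le1/\ell$ whenever $\omega$ and $\omega'$ differ in one coordinate, and that the law of $Z$ is always at least $\pi_0/2$ for a probability measure $\pi_0$. Suppose also that there are disjoint sets $A_j$ such that, on $A_j$, the regression function $\gamma_\omega$ of $Y$ on $Z$ equals a function $\gamma_{j,\omega_j}$. Then every estimator based on $\ell$ observations satisfies
\[
\max_\omega\E_\omega|\hat g(Z)-\gamma_\omega(Z)|^2\ge\frac1{32}\Big(\sum_j\int_{A_j}|\gamma_{j,1}-\gamma_{j,0}|\,d\pi_0\Big)^2 .
\]
\end{lemma}

\begin{proof}
The risk at $\omega$ is at least $\frac12\sum_j\E_\omega\int_{A_j}(\hat g-\gamma_{j,\omega_j})^2d\pi_0$. Average over $\omega$, and for each $j$ pair the vertices that differ in coordinate $j$. By Pinsker's inequality, the two laws of the sample are within total variation $2^{-1/2}$. Also $(\hat g-\gamma_{j,0})^2+(\hat g-\gamma_{j,1})^2\ge\frac12(\gamma_{j,1}-\gamma_{j,0})^2$. The average risk is thus at least $\frac18(1-2^{-1/2})\sum_j\int_{A_j}(\gamma_{j,1}-\gamma_{j,0})^2d\pi_0$. The Cauchy--Schwarz inequality concludes.
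\end{proof}

The last lemma shows that $\mathcal R(s,D)$ can imitate smooth functions with about $S/\log^2\ell$ oscillations per axis. Put $s'=\lfloor s/d\rfloor+1$, so that the grid of side $1/s'$ uses at most $s$ hyperplanes.

\begin{lemma}\label{lem:gevrey}
For $A,B\ge1$ there is $c_1=c_1(A,B,d)\in(0,1]$ with the following property. Suppose that $D\ge c_1^{-1}\log^2\ell$ and $1\le m\le\min\{\ell,c_1S/\log^2\ell\}$. Let $f\in C^\infty[0,1]$ satisfy $\|f^{(j)}\|_\infty\le(Bm)^{j+1}(j!)^2$ for all $j\ge0$. Then there is a function $\tilde f$, polynomial of degree at most $D/(2d)-1$ on each of $s'$ equal subintervals, with $\|f-\tilde f\|_\infty\le\ell^{-A}$.
\end{lemma}

\begin{proof}
Let $n=\lfloor D/(2d)\rfloor-1$ and $j=\lceil\log(B\ell^{A+1})\rceil$. For $c_1$ small, $n\ge\max\{2j,D/(4d)\}$. Jackson's theorem \citep[Chapter 4]{Che66} bounds the error of best approximation of degree $n\ge j$ on $[-1,1]$ by $2^j\|f^{(j)}\|_\infty/\{(n+1)n\cdots(n-j+2)\}$. On an interval of length $1/s'$, the error is therefore at most $Bm\,(2Bmj^2/(ns'))^j$. Since $ns'\ge S/(4d^2)$, this is at most $B\ell e^{-j}\le\ell^{-A}$ when $c_1$ is small.
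\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
The case $M=d$ is trivial, so let $M<d$. Denote the claimed bound by $K_0$. We identify $\br$ with its vector of coefficients.

\emph{Step 1: it suffices to treat a dense set of maps.} The measure $\pi$ has compact support. Hence $\Pi f=0$ if and only if $\int_\I f\,\varphi(\br)\,dx=0$ for every polynomial $\varphi$. So $\dim\Pi(\Pol_n)$ is the rank of the matrix
\[
\Big(\int_\I x^a\,\br(x)^b\,dx\Big)_{|a|\le n,\ b\in\mathbb N^M}.
\]
Its entries are continuous in $\br$. The condition that all its minors of order $K_0+1$ vanish is therefore closed.

\emph{Step 2: elements of the kernel.} For $G\subset\{1,\dots,d\}$ with $|G|=M+1$ and a polynomial $h$, put
\[
w_G=\prod_{j\in G}x_j(1-x_j),\qquad
\mathcal L_{\br,G}\,h=\det\frac{\partial(r_1,\dots,r_M,\,w_Gh)}{\partial x_G}.
\]
Freeze the variables outside $G$. For any polynomial $\varphi$, the form $\Omega=\varphi(\br)\,dr_1\wedge\dots\wedge dr_M$ is closed. Consequently $\varphi(\br)\,(\mathcal L_{\br,G}h)\,dx_G=\pm\,d(w_Gh\,\Omega)$. Since $w_G$ vanishes on the boundary of $[0,1]^G$, Stokes' theorem shows that the integral of this form is zero. Thus $\Pi(\mathcal L_{\br,G}h)=0$.

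The operator $\mathcal L_{\br,G}$ raises the degree by at most $e=M(D+1)+1$. We obtain a linear map
\[
\mathcal L_\br:\bigoplus_G\Pol_{n-e}\to\Pol_n,\qquad(h_G)\mapsto\sum_G\mathcal L_{\br,G}h_G,
\]
where $\Pol_{n-e}=\{0\}$ if $n<e$, and
\begin{equation}\label{eq:coker}
\dim\Pi(\Pol_n)\le\dim\Pol_n-\operatorname{rank}\mathcal L_\br .
\end{equation}
The matrix of $\mathcal L_\br$ is polynomial in $\br$. If one of its minors is nonzero for one map, it is nonzero for a dense set of maps. By Step~1, it remains to find a single map for which the right side of \eqref{eq:coker} is at most $K_0$.

\emph{Step 3: one map.} Take $r_i(x)=\sum_{j=1}^dj^{\,i-1}x_j^D$. All $M\times M$ minors of the coefficient matrix are nonzero Vandermonde determinants. Expanding along the last row,
\[
\mathcal L_{\br,G}h=\sum_{j\in G}c_j\Big(\prod_{i\in G\setminus\{j\}}x_i^{D-1}\Big)\partial_j(w_Gh),\qquad c_j\neq0 .
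\]
For $h=x^a$, the terms of top degree are nonzero multiples of the distinct monomials
\[
x^a\,x_j\prod_{i\in G\setminus\{j\}}x_i^{D+1},\qquad j\in G.
\]
In the graded lexicographic order with $x_1>\dots>x_d$, the largest is the one with $j=\max G$.

Now let $x^b$ be a monomial of degree at most $n$ with at least $M+1$ exponents larger than $D$. Choose $G$ among the indices of these exponents. Then $x^b$ is the leading monomial of $\mathcal L_{\br,G}x^a$ for some $a$ with $|a|=|b|-e$. Polynomials with distinct leading monomials are linearly independent. So the right side of \eqref{eq:coker} is at most the number of monomials of degree at most $n$ with at most $M$ exponents larger than $D$. This number is at most $K_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
Add to the hyperplanes of $\br$ those of the grid of side $1/s$, including the faces of $\I$. There are at most $3ds$ hyperplanes in all. Take the barycentric subdivision of the cells contained in $\I$. Its simplices correspond to chains of faces $F_0\subset\dots\subset F_d$. The affine hulls of a chain are determined by an ordered list of $d$ hyperplanes. Given the hulls, $F_0$ is determined, and $F_i$ leaves at most two choices for $F_{i+1}$. Hence there are at most $T=(6ds)^d$ simplices. Each lies in a grid cube, and $\br$ is polynomial on its interior. In particular, $\br$ is represented by some $\theta$.

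The function $\Pi f$ is the density, with respect to $\pi$, of the image of the signed measure $f\,dx$ under $\br$. It is enough to bound, for each simplex $\Delta$, the dimension of the space of images of $f\one_\Delta\,dx$ with $f\in\Pol_{dn}$, and to add the bounds. Let $\Psi:\I\to\Delta$ be the map $u\mapsto(u_1,u_1u_2,\dots,u_1\cdots u_d)$ followed by a suitable affine map. It is a diffeomorphism between the interiors and has degree $d$. On $\I$, the absolute value $J_\Psi$ of its Jacobian is a polynomial of degree at most $d^2$. The image of $f\one_\Delta\,dx$ under $\br$ is the image of $(f\circ\Psi)J_\Psi\,du$ under $\br\circ\Psi$. Proposition~\ref{prop:rank}, with degrees $dD$ and $d^2(n+1)$, bounds the dimension by a constant, depending only on $d$, times $D^{d-M}n^M$.

For the second claim, rescale a grid cube to $\I$ and subtract the Taylor polynomial of $f$ of degree $\lceil\beta\rceil-1$. The remainder has Hölder norm at most $C\|f\|_\beta s^{-\beta}$. Jackson's theorem on the cube approximates it to within $C\|f\|_\beta s^{-\beta}n^{-\beta}$. Finally, $\Pi$ is a contraction for the sup norm.
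\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mc}]
Fix $t$ and $I$. A point of $F_\theta(\xi,z)$ with $I_t(u)=I$ is a nondegenerate solution, in the $\nu_t$ unknowns $u_I$, of some $\nu_t$ of the $M$ equations $\br_t(u)=z$. Bézout's theorem allows at most $2^MD^M$ such points. This proves the first claim.

Suppose that $\theta$ represents $\br$. Let $\lambda$ be the sum over $\nu$ of the restrictions of $\mathcal H^\nu$ to $\{z:\nu(z)=\nu\}$. Since $J_t>0$ almost everywhere, the sets $\{u\in\Delta_t:J_t(u)>0,\ I_t(u)=I\}$ partition $\I$ up to a null set. On each of them, fix the coordinates outside $I$ and apply the area formula to $u_I\mapsto\br_t(u)$, whose Jacobian is $J_t$. The values $z$ with $\nu(z)<\nu_t$ form a semialgebraic set of dimension less than $\nu_t$, so they may be discarded. Integrating over the fixed coordinates and summing over $t$ and $I$ gives, for bounded Borel $\varphi$,
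\[
\int_\I f\,\varphi(\br)\,du=\int\varphi(z)\,\bar q_f(z)\,\lambda(dz),\qquad\text{where }\bar q_f(z)=\E\,q_f(\xi^1,z).
\]
Thus $\pi=\bar q_1\lambda$ and $\Pi f=\bar q_f/\bar q_1$.

Let $\hat q_f(z)=N^{-1}\sum_jq_f(\xi^j,z)$ and $q^*(z)=\sup_\xi q_1(\xi,z)$. From $\hat q_f=\hat q_1\widehat\Pi_\theta f$ and $|\widehat\Pi_\theta f|\le1$ we get
\[
\bar q_1\,|\widehat\Pi_\theta f-\Pi f|\le|\hat q_f-\bar q_f|+|\hat q_1-\bar q_1| .
\]
Each term on the right has second moment at most $q^*\bar q_1/N$. Therefore
\[
\E\int|\widehat\Pi_\theta f-\Pi f|^2d\pi\le\frac4N\int q^*\,d\lambda\le\frac{CD^M}N\sum_{t\le T}\int\Theta_t\,d\mathcal H^{\nu_t},
\]
and Lemma~\ref{lem:talweg} concludes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
In this proof the constants may depend on $A$. Subdivide the grid cubes into small half-open cubes of side $\delta=s^{-1}\ell^{-A'}$, for an integer $A'$ chosen below. For given $\theta$ and $i$, call \emph{node} a triple $(j,t,u)$ with $(t,u)\in F_\theta(\xi^j,z_i)$. There are at most $\ell^C$ nodes by Proposition~\ref{prop:mc}. Give each node the weight $w=J_{\min}/J_t(u)\in(0,1]$, where $J_{\min}$ is the least value of $J_t(u)$ over the nodes. If there is a node, then
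\[
\widehat\Pi_\theta b(z_i)=\frac{\sum w\,b(u)}{\sum w},\qquad\sum w\ge1 .
\]
Define the \emph{record} of $\theta$ as the following list of counts. For each $i,j,t$, each small cube and each integer $0\le a\le1/\delta$, count the nodes $(j,t,u)$ with $u$ in that cube and $w\ge a\delta$.

Each count is of the form treated in Lemma~\ref{lem:cad}. Indeed, the integers $\nu_t$ and $\nu(z_i)$ are determined by the formulas $\exists v\,(J_{t,I}(v)^2>0)$ and $\exists v\,(v\in\Delta_t,\ \br_t(v)=z_i)$. Once they are fixed, being a node is a Boolean combination of sign conditions. The inequality $w\ge a\delta$ says that no node $(j',t',v)$ satisfies $J_{t'}(v)^2<a^2\delta^2J_t(u)^2$. Altogether, at most $\ell^{C(1+A')}$ polynomials in $(\theta,u,v)$ occur, each of degree at most $CD$. So there are at most $\ell^{C(1+A')W}$ records.

Suppose that $\theta$ and $\theta'$ have the same record. For each $i$, their nodes can be matched so that matched points lie in the same small cube and matched weights differ by at most $\delta$. By Markov's inequality for polynomials, each $b\in\mathcal B$ is $\ell^C$-Lipschitz on every grid cube. Hence $|\widehat\Pi_\theta b(z_i)-\widehat\Pi_{\theta'}b(z_i)|\le\ell^C\delta$, with $C$ independent of $A'$. Choose $A'$ so that $2LK\Lambda\ell^C\delta<1/(80\ell)$.

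Keep one $\theta$ per record, and round the entries of $\alpha$ and $\alpha'$ toward zero to multiples of $1/(160LK\ell)$. Since $\Gamma$ is $L$-Lipschitz in each argument, the function \eqref{eq:class} changes by less than $1/(40\ell)$ at every $z_i$. There are at most $\ell^{CK}$ rounded pairs $(\alpha,\alpha')$, and $W\le CS^d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $H$ and $n$ be as in Algorithm~\ref{alg}. Then $H\le sn\le H+\lceil\beta\rceil s$, and so
\begin{equation}\label{eq:balance}
(sn)^{-2\beta}\le\rho_\ell(S),\qquad K/\ell=C_0S^{d-M}(sn)^M/\ell\le C\big(\rho_\ell(S)+S^d/\ell\big).
\end{equation}
Let $f_1,f_2\in\mathcal V_{s,n}$ be the approximations of $g^*p$ and $p$ given by Proposition~\ref{prop:approx}.

\medskip
\noindent\textbf{Upper bound in \eqref{eq:informed}.}
Let $(e_j)$ be an orthonormal basis of $\Pi(\mathcal V_{s,n})$ in $L^2(\pi)$. Put
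\[
\hat a=\sum_j\Big(\frac1\ell\sum_iY_ie_j(Z_i)\Big)e_j,\qquad
\hat b=\sum_j\Big(\frac1\ell\sum_ie_j(Z_i)\Big)e_j,\qquad\hat g=\Gamma(\hat a,\hat b).
\]
The means of $\hat a$ and $\hat b$ are the orthogonal projections of $\Pi(g^*p)$ and $\Pi p$ onto $\Pi(\mathcal V_{s,n})$. Each coefficient has variance at most $L/\ell$. By \eqref{eq:ratio} and Proposition~\ref{prop:approx}, the risk is at most $C\{(sn)^{-2\beta}+K/\ell\}$. If $S\le S^*$, this is at most $C\rho_\ell(S)$ by \eqref{eq:balance} and \eqref{eq:threshold}. If $S>S^*$, use instead the space $\Pi(\mathcal V_{1,n'})$ with $n'=\lceil\beta\rceil+\lfloor S^*\rfloor$. Its dimension is at most $(n'+1)^d$, and the risk is at most $C\ell^{-2\beta/(2\beta+d)}$.

\medskip
\noindent\textbf{Upper bound in \eqref{eq:blind}.}
We may assume that $S^d\le\ell$. Among the vectors $\Pi b$, $b\in\mathcal B$, choose a basis of $\Pi(\mathcal V_{s,n})$ whose determinant has the largest absolute value. By Cramer's rule, every $\Pi b$ has coordinates in $[-1,1]$ in this basis. The Chebyshev coefficients of $f_1$ and $f_2$ are bounded by $C$. Therefore
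\[
\Pi f_1=\sum_b\alpha_b\Pi b,\qquad \Pi f_2=\sum_b\alpha'_b\Pi b,
\]
where $\alpha$ and $\alpha'$ have at most $K$ nonzero entries, all bounded by $C|\mathcal B|$. We take $\Lambda\ge C|\mathcal B|$, which a fixed power of $\ell$ achieves.

Let $f^\circ\in\mathcal F$ be given by these coefficients and by a parameter $\theta$ representing $\br$. By \eqref{eq:ratio} and Propositions~\ref{prop:approx} and~\ref{prop:mc},
\[
\E|f^\circ(Z)-\gamma(Z)|^2\le C(sn)^{-2\beta}+C(K\Lambda)^2TD^C/N\le C(sn)^{-2\beta}+1/\ell,
\]
provided that $N$ is a large enough fixed power of $\ell$.

We use the following consequence of Theorem~11.4 of \cite{GKKW02}. Suppose that $Y$ and the functions of a class $\mathcal F$ are bounded by $1$, and that the empirical $L^1$ covering numbers of $\mathcal F$ on any $\ell$ points, at radius $1/(40\ell)$, are at most $\mathcal N$. Then a least squares fit with tolerance $1/\ell$ satisfies
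\[
\E|\hat g(Z)-\gamma(Z)|^2\le2\inf_{f\in\mathcal F}\E|f(Z)-\gamma(Z)|^2+C(1+\log\mathcal N)/\ell .
\]
Apply this conditionally on $\xi^1,\dots,\xi^N$ and take expectations. Proposition~\ref{prop:cover} and \eqref{eq:balance} give the bound $C(\rho_\ell(S)+S^d/\ell)\log\ell$.

\medskip
\noindent\textbf{Preparation for the lower bounds.}
From now on, $X$ is uniform and $Y\in\{-1,1\}$. Fix a smooth function $\psi:\R\to[0,1]$ supported in $[1/4,3/4]$, equal to $1$ on $[3/8,5/8]$, and such that $\|\psi^{(j)}\|_\infty\le B_0^{j+1}(j!)^2$ for all $j$. The usual construction from $e^{-1/x}$ has this property. The \emph{core} of an interval is its closed middle half, and the core of a box is the product of the cores of its sides. For a box $Q$, let $\psi_Q$ be the function $\prod_i\psi(x_i)$ transported from $\I$ to $Q$. It is supported in the core of $Q$.

Let $A$ be a large constant, and let $c_1$ be given by Lemma~\ref{lem:gevrey} for a large $B=B(B_0)$. There are two cases.
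\begin{itemize}
\item \emph{Case I:} $D<c_1^{-1}\log^2\ell$. Put $m_0=s'$.
\item \emph{Case II:} $D\ge c_1^{-1}\log^2\ell$. Put $m_0=\lfloor c_1S/\log^2\ell\rfloor$.
\end{itemize}
In both cases $m_0\ge\max\{1,c\uS\}$. Let $m\le\min\{m_0,\ell\}$ be a positive integer. In Case I, set $\sigma(x)=\lfloor mx\rfloor$. In Case II, let $\sigma$ be the approximation given by Lemma~\ref{lem:gevrey} of the smooth staircase
\[
x\longmapsto\Big(\int\psi\Big)^{-1}\int_0^{mx}\sum_{i=1}^{m-1}\psi(v-i+\tfrac12)\,dv .
\]
In both cases $|\sigma-i|\le\ell^{-A}$ on the core of $[i/m,(i+1)/m]$. For $y\in[0,1]^{d'}$ with $0\le d'<d$, define
\[
\kappa(y)=\sum_{j=1}^{d'}m^{j-1}\sigma(y_j).
\]
On the core of each grid cube of side $1/m$, the function $\kappa$ is within $\epsilon=d\,\ell^{d-A}$ of an integer, which we call the \emph{label} of the cube. Distinct cubes have distinct labels.

\medskip
\noindent\textbf{Lower bound in \eqref{eq:informed}.}
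Take $m=\min\{m_0,\lfloor S^*\rfloor\}$ and $m'=\lceil(\ell/m^{d-M})^{1/(2\beta+M)}\rceil$, so that $m\le m'\le\ell$. Let
\[
\br(x)=\big(x_1+\kappa(x_{M+1},\dots,x_d),\ x_2,\dots,x_M\big).
\]
This map belongs to $\mathcal R(s,D)$. Partition $\I$ into boxes $Q=Q'\times Q''$, where $Q'\subset[0,1]^M$ has side $1/m'$ and $Q''\subset[0,1]^{d-M}$ has side $1/m$. Let $A_Q$ be the interior of $Q'$, translated along the first axis by the label of $Q''$. These sets are disjoint. For $A$ large, $\epsilon<1/(4m')$, so $\br$ maps the core of $Q$ into $A_Q$.

Let $g^*_\omega=a\,(m')^{-\beta}\sum_Q\omega_Q\psi_Q$, where $a>0$ is a small constant. Since $m\le m'$, we have $\|g^*_\omega\|_\beta\le Ca\le1/2$. Changing one coordinate of $\omega$ gives a Kullback--Leibler divergence between the laws of $(X,Y)$ of at most $\frac43a^2(m')^{-2\beta-M}m^{-(d-M)}\le1/\ell$. The function $\Pi\psi_Q$ vanishes outside $A_Q$. So on $A_Q$ we have $\gamma_\omega=a(m')^{-\beta}\omega_Q\Pi\psi_Q$, and $\int_{A_Q}\Pi\psi_Q\,d\pi=\int\psi_Q$. Lemma~\ref{lem:assouad} gives
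\[
\Vi\ge c\,(m')^{-2\beta}\ge c\,\rho_\ell(m)\ge c\min\{\rho_\ell(\uS),\rho_\ell(S^*)\}.
\]

\medskip
\noindent\textbf{Lower bound in \eqref{eq:blind}.}
In view of $\Vb\ge\Vi$ and \eqref{eq:threshold}, it remains to show that
\begin{equation}\label{eq:goal}
\Vb\ge c\min\{1,m^d/\ell\},\qquad\text{where now }m=\min\{m_0,\ell\}.
\end{equation}
For $m<4$, this follows from $\Vi\ge c/\ell$. Let $m\ge4$, and write $x=(t,y)$ with $t=x_1$. Let $\mathcal J$ be the set of grid cubes of side $1/m$ contained in $\{t\ge3/4\}$, so that $|\mathcal J|\ge m^d/8$. Let $t_Q$ be the first coordinate of the centre of $Q$. Put $a=a_0\min\{1,(m^d/\ell)^{1/2}\}$, for a small constant $a_0\le1/16$.

\emph{Case I.} Take $g^*(x)=a(t-1/2)$, and number all the grid cubes. Let the first coordinate of $\br_\omega(x)$ be the number of the cube containing $x$, except that each $Q\in\mathcal J$ with $\omega_Q=1$ exchanges its number with its mirror image under $t\mapsto1-t$. Let the other coordinates be zero. Then $\br_\omega\in\mathcal R(s,D)$, and $Z$ is uniform on $m^d$ values for every $\omega$. At the original number of $Q$, we have $\gamma_\omega=(-1)^{\omega_Q}a(t_Q-1/2)$. Changing one coordinate of $\omega$ gives a divergence between the laws of $(Z,Y)$ of at most $Ca^2m^{-d}\le1/\ell$. Lemma~\ref{lem:assouad} yields $\Vb\ge ca^2$, which is \eqref{eq:goal}.

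\emph{Case II.} Here the values taken between the cores could reveal an exchange of numbers. We use the estimators instead to simulate a rough input density. Take $g^*(x)=t-1/2$, let $r_2=\dots=r_M=0$, and identify $Z$ with its first coordinate. Put
\[
r^0(t,y)=(t-\tfrac12)^2+\kappa(y),\qquad
\phi_\omega(t,y)=t+\frac am\sum_{Q\in\mathcal J}\omega_Q\psi_Q(t,y).
\]
We first treat the ideal model in which $Z=r^0(X')$, where $X'$ is obtained from $X$ by replacing its first coordinate with $\phi_\omega(X)$.

For $a_0$ small, $|\partial_t\phi_\omega-1|\le1/4$. So $X\mapsto X'$ is a diffeomorphism of $\I$ that maps each core onto itself and fixes every other point. The density of $(X',Y)$ at $(t',y,\pm1)$ is
\begin{equation}\label{eq:density}
\frac{1\pm(t-1/2)}{2\,\partial_t\phi_\omega(t,y)},\qquad\text{where }\phi_\omega(t,y)=t'.
\end{equation}
It is at least $1/5$. Changing $\omega_Q$ modifies it only on the core of $Q$, and by at most $Ca$. The corresponding divergence between the laws of $(X',Y)$, and hence of $(Z,Y)$, is at most $Ca^2m^{-d}\le1/\ell$. The law of $Z$ lies between $\pi_0/2$ and $2\pi_0$, where $\pi_0$ is its law for $\omega=0$.

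For $Q=Q'\times Q''\in\mathcal J$, let $A_Q$ be the image of the interior of $Q'$ under $t\mapsto(t-1/2)^2$, translated by the label of $Q''$. These intervals are disjoint. We have $\partial_tr^0\ge1/2$ on $Q$, and $\epsilon\le1/(32m)$ for $A$ large, so $r^0$ maps the core of $Q$ into $A_Q$. It follows that the law of $(Z,Y)$ restricted to $A_Q\times\{-1,1\}$ depends only on $\omega_Q$. When $\omega=0$, the symmetry $t\mapsto1-t$ preserves $r^0$ and reverses the sign of $g^*$. Thus $\gamma_{Q,0}=0$.

Let $z_Q$ be $(t_Q-1/2)^2$ plus the label of $Q''$. When $\omega_Q=1$, comparison with $\omega=0$ gives
\[
\E\big[Y\one\{Z\in A_Q,\ Z>z_Q\}\big]=\int_{\mathrm{core}(Q)}g^*(x)\,\one\big\{r^0(t,y)\le z_Q<r^0(\phi_\omega(x),y)\big\}\,dx .
\]
Consider the points $y$ of the cube of side $1/(4m)$ concentric with $Q''$. For each of them, $r^0(\cdot,y)$ crosses the level $z_Q$ at a point $t(y)$ with $|t(y)-t_Q|\le1/(16m)$. For $t\in(t(y)-a/m,\,t(y)]$ we have $\psi_Q(t,y)=1$, so the indicator equals $1$. Since $g^*\ge1/4$ on $Q$, the integral is at least $a(4m)^{-d}$. Therefore $\int_{A_Q}|\gamma_{Q,1}|\,d\pi_0\ge\frac12a(4m)^{-d}$. By Lemma~\ref{lem:assouad}, the minimax risk of the ideal model is at least $ca^2$, with $c$ independent of $A$.

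It remains to realize this model within $\mathcal R(s,D)$. Apply Lemma~\ref{lem:gevrey} to the derivative of each function $x\mapsto\psi(mx-i)$, integrate from $0$, and subtract a linear function so that the result vanishes at $1$. We get a continuous piecewise polynomial of degree at most $D/(2d)$ that vanishes at $0$ and $1$. It approximates $\psi(mx-i)$, together with its derivative, to within $2\ell^{-A}$. Substitute these functions in the products $\psi_Q$ to obtain $\tilde\phi_\omega$. Then
\[
\|\tilde\phi_\omega-\phi_\omega\|_\infty+\|\partial_t\tilde\phi_\omega-\partial_t\phi_\omega\|_\infty\le C\ell^{d+1-A}.
\]
For $A$ large, $\tilde\phi_\omega(\cdot,y)$ is an increasing bijection of $[0,1]$ for each $y$. The estimator $(\tilde\phi_\omega(t,y)-1/2)^2+\kappa(y)$ has degree at most $D$ on each grid cube of side $1/s'$, so it defines an element of $\mathcal R(s,D)$.

Formula \eqref{eq:density} also holds for $\tilde\phi_\omega$, and $|\partial_t^2\phi_\omega|\le Cm$. Hence the real and the ideal laws of $(Z,Y)$ are within total variation $C\ell^{d+2-A}$. We may assume that $|\hat g|\le1$. The risk is the expected square loss of $\hat g$ minus the least square loss of a function with values in $[-1,1]$. It therefore differs between the two models by at most $C\ell^{d+3-A}$. Since $a^2\ge a_0^2/\ell$, this is less than half of the ideal lower bound for $A$ large. This proves \eqref{eq:goal} and the theorem.
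\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Basu et al.(2006)]{BPR06} S.~Basu, R.~Pollack and M.-F.~Roy. \emph{Algorithms in Real Algebraic Geometry}, 2nd edition. Springer, 2006.

\bibitem[Biau et al.(2016)]{cobra} G.~Biau, A.~Fischer, B.~Guedj and J.~D.~Malley. COBRA: a combined regression strategy. \emph{Journal of Multivariate Analysis}, 146:18--28, 2016.

\bibitem[Brieskorn(1970)]{Bri70} E.~Brieskorn. Die Monodromie der isolierten Singularitäten von Hyperflächen. \emph{Manuscripta Mathematica}, 2:103--161, 1970.

\bibitem[Chen and Gao(2025)]{CG25} X.~Chen and W.~Y.~Gao. Thin sets are not equally thin: minimax learning of submanifold integrals. arXiv:2507.12673, 2025.

\bibitem[Cheney(1966)]{Che66} E.~W.~Cheney. \emph{Introduction to Approximation Theory}. McGraw-Hill, 1966.

\bibitem[Ciosek et al.(2026)]{Cio26} K.~Ciosek, B.~Rafiee, S.~Ghiassian and N.~Felicioni. The minimax rate of perturbed second-order calibration. arXiv:2605.07808, 2026.

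\bibitem[D'Acunto and Kurdyka(2021)]{DK21} D.~D'Acunto and K.~Kurdyka. Bounding the length of gradient trajectories. \emph{Annales Polonici Mathematici}, 127:13--50, 2021.

\bibitem[Fischer and Mougeot(2019)]{mixcobra} A.~Fischer and M.~Mougeot. Aggregation using input--output trade-off. \emph{Journal of Statistical Planning and Inference}, 200:1--19, 2019.

\bibitem[Gavrilov(1998)]{Gav98} L.~Gavrilov. Petrov modules and zeros of Abelian integrals. \emph{Bulletin des Sciences Mathématiques}, 122:571--584, 1998.

\bibitem[Goldberg and Jerrum(1995)]{GJ95} P.~W.~Goldberg and M.~R.~Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18:131--148, 1995.

\bibitem[Greuel(1975)]{Gre75} G.-M.~Greuel. Der Gauß--Manin-Zusammenhang isolierter Singularitäten von vollständigen Durchschnitten. \emph{Mathematische Annalen}, 214:235--266, 1975.

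\bibitem[Györfi et al.(2002)]{GKKW02} L.~Györfi, M.~Kohler, A.~Krzyżak and H.~Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.

\bibitem[Has(2023)]{Has23} S.~Has. Gradient COBRA: a kernel-based consensual aggregation for regression. arXiv:2310.01173, 2023.

\bibitem[Koiran(1995)]{Koi95} P.~Koiran. Approximating the volume of definable sets. In \emph{36th IEEE Symposium on Foundations of Computer Science}, 134--141, 1995.

\bibitem[Kosov and Zhukova(2026)]{KZ26} E.~Kosov and A.~Zhukova. Nondegeneracy and regularity of polynomial pushforwards. arXiv:2608.01516, 2026.

\bibitem[Mammen et al.(2012)]{MRS12} E.~Mammen, C.~Rothe and M.~Schienle. Nonparametric regression with nonparametrically generated covariates. \emph{Annals of Statistics}, 40:1132--1170, 2012.

\bibitem[Mojirsheibani(1999)]{Moj99} M.~Mojirsheibani. Combining classifiers via discretization. \emph{Journal of the American Statistical Association}, 94:600--609, 1999.

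\bibitem[Nemirovski(2000)]{Nem00} A.~Nemirovski. Topics in non-parametric statistics. In \emph{École d'Été de Probabilités de Saint-Flour XXVIII}. Springer, 2000.

\bibitem[Newey(1994)]{New94} W.~K.~Newey. Kernel estimation of partial means and a general variance estimator. \emph{Econometric Theory}, 10:233--253, 1994.

\bibitem[Stone(1982)]{Sto82} C.~J.~Stone. Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics}, 10:1040--1053, 1982.

\bibitem[Tsybakov(2003)]{Tsy03} A.~B.~Tsybakov. Optimal rates of aggregation. In \emph{Learning Theory and Kernel Machines}, 303--313. Springer, 2003.

\bibitem[Yomdin and Comte(2004)]{YC04} Y.~Yomdin and G.~Comte. \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Mathematics 1834. Springer, 2004.

\end{thebibliography}

\end{document}
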